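# A Short Proof of the Strong Approximation of the Lorenz Process for Left Truncated Mixing Data under an Endpoint Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong Gaussian approximation of the trimmed Lorenz process for left truncated, strongly mixing data, stated by Bolbolian Ghalibaf, Fakoor and Azarnoosh. No earlier invariance principle, and no result on product-limit or quantile processes, is used. For stationary data with mixing coefficients decaying faster than every power, and a density bounded below around the trimming range, the error is $O(n^{-\lambda})$ instead of $O((\log n)^{-\lambda})$. We add one integrability condition, which is automatic when the truncation law starts strictly before the lifetime law. A counterexample shows that the original statement is false if no such condition is imposed.

**Keywords:** Coupling; Lindeberg method; Lorenz curve; Strong Gaussian approximation; Strong mixing; Truncated data

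## Introduction

The Lorenz curve of a nonnegative random variable is the normalized integral of its quantile function $Q$ (Gastwirth [7]). It records the share of total income held by the poorest part of a population. We use the version trimmed at fixed levels $0<p_0<p_1<1$:

$$L_F(p)=\frac1\mu\int_{p_0}^pQ(y)\,dy,\qquad \mu=\int_{p_0}^{p_1}Q(y)\,dy,\qquad p_0\le p\le p_1. \tag{1.1}$$

For independent data, weak convergence of the empirical curve is due to Goldie [8], and strong approximation to Csörgő, Csörgő and Horváth [4]. Tse [20] allowed truncation and censoring. The case of truncated, strongly mixing data is Theorem 3 of Bolbolian Ghalibaf, Fakoor and Azarnoosh [3].

Their proof, the only one we know, is the last link of a long chain. Dhompongsa's Kiefer approximation [6] leads to approximations of the product-limit process and its quantile process [2]. These are combined with a quantile bound from [13] and passed through four lemmas on total time on test transforms, two of whose proofs are referred to [20]. The almost sure invariance principles for random functions in [12, 15] offer no shortcut, since they require $\beta$-mixing.

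We replace the whole chain by two lemmas, both proved in full. The simplification comes from using the integral in (1.1) twice.

First, an integrated quantile is an area, which can be computed from the distribution function (df). This removes the quantile process and the total time on test transforms. The device is known; see Wei and Zitikis [21], and Beare and Kaji [1, Lemma 2.4].

Second, an integrated $L^2$ function is an admissible shift of Brownian motion. After a little Brownian noise is added, Lindeberg's replacement argument therefore works in total variation, directly in function space. This removes the Kiefer approximation. Gaussian smoothing with Lindeberg's method underlies Yurinskii's coupling [23]. Conditional Lindeberg arguments are used for strong approximation by Merlevède and Rio [16], and auxiliary noise by Gouëzel [10].

The linear term of the product-limit estimator is classical ([18, 22], and [19] under mixing). We bound the remainder by a partition argument of the kind used by Lo and Singh [14].

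We now fix the model. The lifetimes $X_j\ge0$ have df $F$ and density $f$. The truncation times $T_j\ge0$ are i.i.d. with continuous df $G$, and are independent of the lifetimes. A pair is observed when $T_j\le X_j$, which has probability $\gamma>0$. Let $F^*$ and $G^*$ be the marginal df's of an observed pair. Then

$$dF^*=\gamma^{-1}G\,dF,\qquad C:=G^*-F^*=\gamma^{-1}G(1-F). \tag{1.2}$$

Put $\Lambda=-\log(1-F)$. The product-limit estimator is

$$\hat F_n(x)=1-\prod_{j:\,X_j\le x}\Big(1-\frac1{\#\{i:T_i\le X_j\le X_i\}}\Big),$$

where $i$ and $j$ run over the first $n$ observed pairs. Substituting its quantile function $Q_n$ in (1.1) defines $\mu_n$ and $L_n$. The Lorenz process is $l_n=\sqrt n\,(L_n-L_F)$.

**Definition 1.** The strong mixing coefficient $\alpha(m)$ of a sequence is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $k$, all events $A$ determined by the terms up to $k$, and all events $A'$ determined by the terms from $k+m$ on.

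We make two assumptions.

**A1.** The sequence $(X_j)$ is stationary, and $\alpha(m)=O(m^{-q})$ for every $q>0$.

**A2.** $\int G^{-r}\,dF<\infty$ for some $r>1$.

A1 follows from the assumption $\alpha(m)=O(e^{-(\log m)^{1+\nu}})$ made for stationary lifetimes in [3]. A2 does not appear in [3], where the left endpoints of the supports need only satisfy $a_G\le a_F$. It holds whenever $a_G<a_F$. When $a_G=a_F$ it is an additional hypothesis, and Theorem 3 below shows that some such hypothesis is unavoidable. We do not claim that A2 is necessary, although for independent data the case $r=1$ is already needed for the linear term to have finite variance.

## Results

Let $w_j=I(T_j\le X_j)/\gamma$, and define

$$\zeta_j(x)=w_j\Big\{\frac{I(X_j\le x)}{C(X_j)}-\int_0^x\frac{I(T_j\le u\le X_j)}{C(u)}\,d\Lambda(u)\Big\},\qquad \xi_j=(1-F)\zeta_j,$$

$$\Gamma(x,y)=E\xi_1(x)\xi_1(y)+\sum_{j\ge2}\big[E\xi_1(x)\xi_j(y)+E\xi_j(x)\xi_1(y)\big].$$

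**Theorem 1.** Assume A1 and A2, and let $f$ be bounded away from zero on $[Q(p_0)-\delta,Q(p_1)+\delta]$ for some $\delta>0$. On an extension of the probability space there is a mean zero Gaussian process $B(x,u)$, $x,u\ge0$, such that for some $\lambda>0$,

$$\sup_{p_0\le p\le p_1}|l_n(p)-Z_n(p)|=O(n^{-\lambda})\quad\text{a.s.}, \tag{2.1}$$

where

$$Z_n(p)=\frac1\mu\Big(\int_{p_0}^p\frac{(p_1-y)B(Q(y),n)}{f(Q(y))}\,dy-L_F(p)\int_{p_0}^{p_1}\frac{(p_1-y)B(Q(y),n)}{f(Q(y))}\,dy\Big).$$

One may take

$$B(x,u)=\frac{K(x,u)}{\sqrt u\,(p_1-F(x))}\qquad\text{for }Q(p_0)\le x<Q(p_1),\ u>0, \tag{2.2}$$

and $B=0$ elsewhere, where $K$ is mean zero Gaussian with covariance $\gamma\min(u,u')\Gamma(x,x')$.

The proof occupies the Appendix.

Since $\mu$ is the constant $H_F^{-1}(p_1)$ of [3], (2.1) is formula (2.7) of [3] with a better rate. The Lipschitz and second derivative conditions imposed there on $F$ are not needed. As in [3], a law of the iterated logarithm follows.

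**Theorem 2.** Under the conditions of Theorem 1, $l_n/\sqrt{2\log\log n}$ is a.s. relatively compact in $C[p_0,p_1]$. Its limit set is the unit ball of the reproducing kernel Hilbert space of $Z_1$. In particular, $\sup|L_n-L_F|=O(\sqrt{\log\log n/n})$ a.s.

**Proof.** By (2.2), the processes $\sqrt n\,Z_n$ are the partial sums of i.i.d. copies of $Z_1$. Such sums of centered Gaussian elements of a separable Banach space, divided by $\sqrt{2n\log\log n}$, are a.s. relatively compact with the stated limit set [11]. Now apply (2.1). □

The next result shows that A2 cannot simply be deleted. Its example satisfies every hypothesis of [3, Theorem 3].

**Theorem 3.** Let the $X_j$ be i.i.d. uniform on $(0,1)$, and fix $p\in(p_0,p_1)$. There is a continuous $G$ with support $[0,1]$ for which no mean zero Gaussian variables $Z_n$ satisfy $l_n(p)-Z_n\to0$ in probability.

**Proof.** For independent data and continuous $F,G$, the estimator $\hat F_n$ converges uniformly in probability to the df of $X_1$ given $X_1\ge a_G$ [22]. If $a_G=\theta\in(0,1)$, this limit has quantile function $\theta+(1-\theta)y$. Its Lorenz curve exceeds $L_F$ at $p$, because $(p-p_0)/(p_1-p_0)>L_F(p)$. Hence $l_n(p)\to+\infty$ in probability.

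Let $G_k$ be the mixture of the uniform laws on $(2^{-j},1)$, $1\le j\le k$, with weights proportional to $c_j$. Start with $c_1=1$. Given $c_1,\dots,c_k$, choose $n_k\ge k$ so that $P(l_{n_k}(p)>1)>1-1/k$ under $G_k$. Then put $c_{k+1}=\min\{c_k/2,\,1/(kn_k)\}$.

The infinite mixture $G$ is within $2/(kn_k)$ of $G_k$ in total variation, and all these mixtures have $\gamma\ge1/4$. So the two laws of the first $n_k$ observed pairs differ by $O(1/k)$. Thus $P(l_{n_k}(p)>1)\to1$ under $G$, whereas $P(Z_{n_k}>0)\le1/2$. □

**Remark 1.** Theorem 3 of [3] asserts the existence of some Gaussian $B$. The particular process displayed in [3, (2.5)] cannot serve in general. Take independent $X_j$ uniform on $(1,2)$ and $T_j$ uniform on $(0,1)$, with $p_1=p_0+h$ and $p=p_0+h/2$. Then $K(Q(y),1)$ has the covariance of a Brownian bridge, and $\operatorname{Var}Z_1(p)$ has exact order $h$ as $h\to0$. The process of [3, (2.5)] would give $O(h^2)$.

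**Remark 2.** Stationarity and mixing are sometimes imposed on the observed pairs instead. The proof covers this convention too: take $w_j=1$, and read $1$ for $\gamma$ everywhere except in (1.2).

## Appendix

Constants $c$ and $\lambda>0$ may change from line to line, and $\varepsilon>0$ is arbitrarily small. Asymptotic bounds on random quantities hold almost surely.

We quote two standard inequalities. Davydov's inequality [5] says that if $\eta$ depends on the past, and $\eta'$ on the future at distance $m$, then

$$|\operatorname{Cov}(\eta,\eta')|\le c\,\alpha(m)^{1-2/q}\|\eta\|_q\|\eta'\|_q,\qquad 2<q\le\infty. \tag{3.1}$$

Conditioning on the lifetimes and using (3.1) shows that the pairs $(X_j,T_j)$ also satisfy A1. From now on $\alpha$ refers to the pairs.

Rio's form of Rosenthal's inequality [17, Theorem 6.3] applies to centered variables $\eta_j=\eta(X_j,T_j)$ and $q>2$. It bounds the left side of (3.2) below by a constant times

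$$\Big(\sum_{i,j\le n}|\operatorname{Cov}(\eta_i,\eta_j)|\Big)^{q/2}+n\int_0^1\alpha^{-1}(u)^{q-1}\eta^*(u)^q\,du.$$

Here $\alpha^{-1}(u)=1+\#\{m\ge1:\alpha(m)>u\}$, and $\eta^*$ is the decreasing rearrangement of $|\eta_1|$. By A1, (3.1) and Hölder's inequality, for $q_1>2$ and $q_2>q$,

$$E\max_{k\le n}|\eta_1+\dots+\eta_k|^q\le c\big(n^{q/2}\|\eta_1\|_{q_1}^q+n\|\eta_1\|_{q_2}^q\big). \tag{3.2}$$

Let $J=[a,b]=[Q(p_0)-\delta/2,\,Q(p_1)+\delta/2]$, so that $0<F(a)<p_0$ and $p_1<F(b)<1$. Put $s=1+r>2$. By A2, $C$ is bounded away from zero on $J$, $d\Lambda=dF^*/C$, and

$$\int_0^bC^{-s}\,dF^*=\int_0^bC^{1-s}\,d\Lambda<\infty. \tag{3.3}$$

Both terms of $\zeta_j(x)$ have mean $\Lambda(x)$, so $\zeta_j$ is centered. By (3.3), with Jensen's inequality for the integral term, $E\sup_J|\zeta_j|^s<\infty$. Write $S(N)=\xi_1+\dots+\xi_N$.

**Lemma 1.** Assume the conditions of Theorem 1, and let $n$ be the number of observed pairs among the first $N$. Then, uniformly on $J$,

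$$\hat F_n-F=S(N)/N+O(N^{-1/2-\lambda})=O(N^{-1/2+\varepsilon}).$$

**Proof.** Let $F_N^*(x)$, $G_N^*(x)$ and $\bar\zeta(x)$ be the averages over $j\le N$ of $w_jI(X_j\le x)$, $w_jI(T_j\le x)$ and $\zeta_j(x)$. Put $C_N(x)=G_N^*(x)-F_N^*(x-)$ and $\Delta=C_N-C$.

*Empirical bounds.* Divide $(0,b]$ into $O(N^{2/3})$ intervals, called cells, of $(F^*+G^*)$-mass at most $N^{-2/3}$. Apply (3.2) with $q_1$ near $2$ and $q$ large, followed by Markov's inequality and the Borel–Cantelli lemma. This shows that $F_N^*-F^*$ and $G_N^*-G^*$ have increments $O(N^{-5/6+\varepsilon})$ over all cells, and values $O(N^{-1/2+\varepsilon})$ at all their endpoints. Hence every cell has empirical masses $O(N^{-2/3})$, and

$$\sup_{[0,b]}\big(|F_N^*-F^*|+|\Delta|\big)=O(N^{-1/2+\varepsilon}). \tag{3.4}$$

*Expansion.* By (3.3) and the ergodic theorem, $\int_0^bC^{-s}dF_N^*=O(1)$. In particular, $1/C=O(N^{1/s})$ uniformly over the observed $X_j\le b$, and so eventually $C_N\ge C/2$ at these points. The denominators in $\hat F_n$ are $\gamma NC_N(X_j)$. Their inverse squares therefore sum to at most $cN^{-1}\int_0^bC^{-2}dF_N^*=O(1/N)$. Thus, for $x\le b$,

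$$-\log(1-\hat F_n(x))=\int_0^x\frac{dF_N^*}{C_N}+O(1/N).$$

We also have the identities

$$\bar\zeta(x)=\int_0^x\frac{d(F_N^*-F^*)}{C}-\int_0^x\frac{\Delta}{C^2}\,dF^*, \tag{3.5}$$

$$\int_0^x\frac{dF_N^*}{C_N}-\Lambda(x)-\bar\zeta(x)=\int_0^x\frac{\Delta^2}{C^2C_N}\,dF_N^*-\int_0^x\frac{\Delta}{C^2}\,d(F_N^*-F^*). \tag{3.6}$$

The first integral on the right of (3.6) is $O(N^{-1+1/s+2\varepsilon})$. In the second, replace $\Delta/C^2$ by $\varphi=\Delta/\max(C,\tau)^2$, with $\tau=N^{-1/20}$. This costs at most

$$\sup_{[0,b]}|\Delta|\;\tau^{s-2}\int_0^bC^{-s}\,d(F_N^*+F^*)=O(\tau^{s-2}N^{-1/2+\varepsilon}).$$

On each cell, $\varphi$ has oscillation $O(\tau^{-2}N^{-2/3})$. Replacing it by one of its values on each complete cell, and bounding the incomplete cell by its mass, gives

$$\int_0^x\varphi\,d(F_N^*-F^*)=O\big(\tau^{-2}N^{-2/3}+N^{2/3}\cdot\tau^{-2}N^{-1/2+\varepsilon}\cdot N^{-5/6+\varepsilon}\big)=O(N^{-17/30+2\varepsilon}).$$

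Therefore $-\log(1-\hat F_n)=\Lambda+\bar\zeta+O(N^{-1/2-\lambda})$.

Finally, (3.2) along powers of two gives $\bar\zeta(a)=O(N^{-1/2+\varepsilon})$. Since $1/C$ has bounded variation on $J$, integration by parts in (3.5), with (3.4), extends this bound to all of $J$. Exponentiating proves the lemma. □

The series defining $\Gamma$ converges uniformly on $J^2$ by (3.1), and its terms are continuous by dominated convergence. So $\Gamma$, the limit of the covariances of $S(N)/\sqrt N$, is a continuous covariance kernel. By Mercer's theorem there is a Brownian motion $W$ in $L^2(J)$ with covariance $\Gamma$. Its eigenfunction expansion defines jointly measurable Gaussian values $W(x,u)$ with covariance $\min(u,u')\Gamma(x,x')$.

Below, $\|\cdot\|$ is the norm of $L^2(J)$ or $L^2(J^2)$. We write $(v\otimes v')(x,y)=v(x)v'(y)$ and $\mathcal Pv(x)=\int_a^xv$.

**Lemma 2.** Under the conditions of Theorem 1, $W$ can be constructed on an extension of the probability space so that

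$$\sup_J|\mathcal P(S(N)-W(N))|=O(N^{1/2-\lambda}).$$

**Proof.** Fix $2<t<\min(s,3)$. Let $E_n$ denote conditional expectation given the first $n$ pairs, observed or not.

*Step 1: moments of a block.* We claim that $U=S(n+\ell)-S(n)$ satisfies, uniformly in $n$ and $\ell$,

$$E\|E_nU\|+E\|E_n(U\otimes U)-\ell\Gamma\|\le c,\qquad E\max_{j\le\ell}\|S(n+j)-S(n)\|^t\le c\ell^{t/2}. \tag{3.7}$$

The second bound is (3.2) integrated over $J$, since $\|v\|^t\le c\int_J|v|^t$. It also holds for $W$, by Doob's inequality.

For the first bound, let $V=\xi_{n+m}$ or $V=\xi_{n+m}\otimes\xi_{n+m+j}$, with $m\ge1$ and $j\ge0$. Put $V'=VI(\sup|V|\le R)$. At each point, (3.1) gives

$$\operatorname{Var}(E_nV')=\operatorname{Cov}(E_nV',V')\le cR^2\alpha(m).$$

Also $\|V-V'\|$ is $O(R^{1-s/2})$, in $L^2(P)$ for the first choice of $V$ and in $L^1(P)$ for the second. Taking $R=m^{6/(s-2)}$ and using A1, we obtain

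$$\big(E\|E_n\xi_{n+m}\|^2\big)^{1/2}\le cm^{-3},\qquad E\|(E_n-E)(\xi_{n+m}\otimes\xi_{n+m+j})\|\le cm^{-3}.$$

The first of these and the Cauchy–Schwarz inequality give $E\|E_{n+m}(\xi_{n+m}\otimes\xi_{n+m+j})\|\le cj^{-3}$ for $j\ge1$. Hence the second improves to $c\max(m,j)^{-3}$, which is summable over $(m,j)$. It also follows that $\|E(U\otimes U)-\ell\Gamma\|\le c\sum_{j\ge1}j\cdot j^{-3}$. Summing proves (3.7).

*Step 2: smoothing.* Let $\beta$ be a standard real Brownian motion on $J$ with $\beta(a)=0$, and put $\beta[v]=\int v\,d\beta$. For a Borel function $\Phi:C(J)\to[0,1]$, the Cameron–Martin formula reads

$$E\Phi(\mathcal Pv+\beta)=E\big[\Phi(\beta)\,e^{\beta[v]-\|v\|^2/2}\big].$$

As $\beta[v]$ is $N(0,\|v\|^2)$, the exponential differs from $1+\beta[v]+\frac12(\beta[v]^2-\|v\|^2)$ by at most $c\min(\|v\|^2,\|v\|^3)$ in $L^1(P)$. Consequently,

$$E\Phi(\mathcal Pv+\beta)=E\Phi(\beta)+\langle h_1,v\rangle+\langle h_2,v\otimes v\rangle+O(\|v\|^t),\qquad \|h_1\|,\|h_2\|\le1, \tag{3.8}$$

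with an absolute implied constant. Indeed, take an orthonormal basis $(e_i)$ and put $g_i=\beta[e_i]$. The coordinates of $h_1$ and $h_2$ are $E[\Phi(\beta)g_i]$ and $\frac12E[\Phi(\beta)(g_ig_j-Eg_ig_j)]$. The norm bounds follow from Bessel's inequality for the orthonormal system formed by $g_i$, $g_ig_j$ $(i<j)$ and $(g_i^2-1)/\sqrt2$.

*Step 3: replacement.* Choose a positive integer $d$ with $t(1/2-2/d)>1$. Put $N_k=k^{3d}$ and $\sigma_k=N_k^{1/2}/k^2$. For now, take $W$ and copies $\beta_k,\beta_k'$ of $\beta$ independent of each other and of the data. Define

$$Y_k=\frac{\mathcal P(S(N_{k+1})-S(N_k))}{\sigma_k}+\beta_k,\qquad Y_k'=\frac{\mathcal P(W(N_{k+1})-W(N_k))}{\sigma_k}+\beta_k'.$$

We show that the total variation distance between the laws of the tails satisfies

$$d_{TV}\big((Y_k)_{k\ge k_0},(Y_k')_{k\ge k_0}\big)\to0\qquad(k_0\to\infty). \tag{3.9}$$

It suffices to bound, uniformly, the differences of means of $[0,1]$-valued Borel functions of finitely many coordinates. For this comparison we may take $\beta_k'=\beta_k$.

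Let $U_i$ and $U_i'$ be the increments of $S$ and $W$ over $(i^3,(i+1)^3]$, an interval of length $\ell\le7i^2$. Coordinate $k$ involves those $i$ with $k^d\le i<(k+1)^d$. Replace $U_i$ by $U_i'$ one at a time, from last to first.

At step $i$, condition on the first $i^3$ pairs, the $U_j'$ with $j>i$, and all the noises except $\beta_k$. The test function becomes $\Phi(\mathcal Pv+\beta_k)$, where $\Phi$ is now fixed and $v$ is $U_i/\sigma_k$ or $U_i'/\sigma_k$. The first two conditional moments of $U_i$ are $E_{i^3}U_i$ and $E_{i^3}(U_i\otimes U_i)$. Those of $U_i'$ are $0$ and $\ell\Gamma$.

Integrate out $\beta_k$ by (3.8) and apply (3.7). The mean of the test function changes by at most

$$c\big(\sigma_k^{-1}+\sigma_k^{-2}+(i/\sigma_k)^t\big)\le c\big(i^{-(3/2-2/d)}+i^{-t(1/2-2/d)}\big).$$

This is summable in $i$, which proves (3.9).

*Step 4: coupling.* By (3.9), the two sequences can be coupled so that a.s. $Y_k=Y_k'$ for all large $k$. This principle is due to Goldstein [9], and we recall the argument. For large $k_0$, the two tail laws have a common part carrying at least half their mass. Couple the corresponding parts of the full laws so that they agree from $k_0$ on. Removing these parts leaves the differences of all later tail laws unchanged. Repeat with the remainders, whose mass tends to zero.

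Given the data and $(\beta_k)$, draw $(Y_k')$ according to this coupling. Then draw $(W,(\beta_k'))$ from its conditional law given $(Y_k')$. These conditional laws exist because all the spaces are Polish. Summing the identities $\sigma_jY_j=\sigma_jY_j'$ and using the strong law of large numbers gives

$$\sup_J|\mathcal P(S(N_k)-W(N_k))|\le O(1)+\sigma_k\sum_{j<k}\big(\sup|\beta_j|+\sup|\beta_j'|\big)=O(N_k^{1/2}/k).$$

Fix $0<\kappa<1/2-1/t$. Since $N_{k+1}-N_k\le cN_k/k$, (3.7) gives

$$P\Big(\max_{N_k\le N\le N_{k+1}}\|S(N)-S(N_k)\|>N_k^{1/2}k^{-\kappa}\Big)\le ck^{-t(1/2-\kappa)},$$

and likewise for $W$. These bounds are summable, so the lemma holds with $\lambda=\kappa/(3d)$. □

**Proof of Theorem 1.** Let $N$ be the index of the $n$th observed pair. By (3.2), $n=\gamma N+O(N^{1/2+\varepsilon})$. Lemma 1 gives $\rho_n:=\sup_J|\hat F_n-F|=O(n^{-1/2+\varepsilon})$.

Fix $p$ and put $\chi(u)=\min(\max(u,p_0),p)$. Since $Q(y)>x$ exactly when $F(x)<y$, Fubini's theorem gives

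$$\int_{p_0}^pQ(y)\,dy=\int_0^\infty\big(p-\chi(F(x))\big)\,dx.$$

The same holds for $Q_n$ and $\hat F_n$. Eventually $\hat F_n(a)<p_0$ and $\hat F_n(b)>p_1$, and then

$$D_n(p):=\int_{p_0}^p(Q_n-Q)\,dy=\int_J\big(\chi(F)-\chi(\hat F_n)\big)\,dx.$$

The integrand equals $(F-\hat F_n)I(p_0<F<p)$ unless $F$ is within $\rho_n$ of $p_0$ or $p$. The exceptional set has length $O(\rho_n)$, because $f$ is bounded below, and the discrepancy on it is at most $2\rho_n$. Hence, by Lemmas 1 and 2, uniformly in $p$,

$$D_n(p)=-\int_{Q(p_0)}^{Q(p)}(\hat F_n-F)\,dx+O(\rho_n^2)=-\frac1N\int_{Q(p_0)}^{Q(p)}W(x,N)\,dx+O(n^{-1/2-\lambda}).$$

Gaussian moment bounds and the Borel–Cantelli lemma give, for all large $n$ and all integers $0\le m\le2n/\gamma$,

$$\|W(m)-W(n/\gamma)\|\le n^\varepsilon|m-n/\gamma|^{1/2}.$$

Use this with $m=N$ and $m=0$, and put $K(x,u)=-\gamma W(x,u/\gamma)$. Then $K$ has the stated covariance, and uniformly in $p$,

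$$\sqrt n\,D_n(p)=\frac1{\sqrt n}\int_{Q(p_0)}^{Q(p)}K(x,n)\,dx+O(n^{-\lambda})=O(n^\varepsilon). \tag{3.10}$$

Finally,

$$l_n(p)=\frac{\sqrt n\,D_n(p)-L_F(p)\sqrt n\,D_n(p_1)}{\mu+D_n(p_1)}.$$

By (3.10), replacing the denominator by $\mu$ costs $O(n^{-1/2+2\varepsilon})$. Insert (3.10) in the numerator, substitute $x=Q(y)$, and define $B$ by (2.2). This gives (2.1). □

## References

1. Beare, B.K. and Kaji, T. The integrated quantile process under heavy tails. arXiv:2612.17959 (2026).
2. Bolbolian Ghalibaf, M., Fakoor, V. and Azarnoosh, H.A. Strong Gaussian approximations of product-limit and quantile processes for truncated data under strong mixing. *Statist. Probab. Lett.* **80**: 581–586 (2010).
3. Bolbolian Ghalibaf, M., Fakoor, V. and Azarnoosh, H.A. Asymptotic behaviors of the Lorenz curve for left truncated and dependent data. *J. Sci. Islam. Repub. Iran* **23**: 171–177 (2012).
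4. Csörgő, M., Csörgő, S. and Horváth, L. *An Asymptotic Theory for Empirical Reliability and Concentration Processes.* Lecture Notes in Statistics **33**, Springer (1986).
5. Davydov, Yu.A. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**: 691–696 (1968).
6. Dhompongsa, S. A note on the almost sure approximation of the empirical process of weakly dependent random variables. *Yokohama Math. J.* **32**: 113–121 (1984).
7. Gastwirth, J.L. A general definition of the Lorenz curve. *Econometrica* **39**: 1037–1039 (1971).
8. Goldie, C.M. Convergence theorems for empirical Lorenz curves and their inverses. *Adv. Appl. Probab.* **9**: 765–791 (1977).
9. Goldstein, S. Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46**: 193–204 (1979).
10. Gouëzel, S. Almost sure invariance principle for dynamical systems by spectral methods. *Ann. Probab.* **38**: 1639–1671 (2010).
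11. Kuelbs, J. and LePage, R. The law of the iterated logarithm for Brownian motion in a Banach space. *Trans. Amer. Math. Soc.* **185**: 253–264 (1973).
12. Kutta, T. and Kokoszka, P. Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172 (2025).
13. Lemdani, M., Ould-Saïd, E. and Poulin, N. Strong representation of the quantile function for left truncated and dependent data. *Math. Methods Statist.* **14**: 332–345 (2005).
14. Lo, S.-H. and Singh, K. The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Theory Related Fields* **71**: 455–465 (1986).
15. Lu, J., Wu, W.B., Xiao, Z. and Xu, L. Almost sure invariance principle of β-mixing time series in Hilbert space. arXiv:2209.12535 (2022).
16. Merlevède, F. and Rio, E. Strong approximation of partial sums under dependence conditions with application to dynamical systems. *Stochastic Process. Appl.* **122**: 386–417 (2012).
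17. Rio, E. *Asymptotic Theory of Weakly Dependent Random Processes.* Springer (2017).
18. Stute, W. Almost sure representations of the product-limit estimator for truncated data. *Ann. Statist.* **21**: 146–156 (1993).
19. Sun, L. and Zhou, X. Survival function and density estimation for truncated dependent data. *Statist. Probab. Lett.* **52**: 47–57 (2001).
20. Tse, S.M. Lorenz curve for truncated and censored data. *Ann. Inst. Statist. Math.* **58**: 675–686 (2006).
21. Wei, Y. and Zitikis, R. Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880 (2022).
22. Woodroofe, M. Estimating a distribution function with truncated data. *Ann. Statist.* **13**: 163–177 (1985).
23. Yurinskii, V.V. On the error of the Gaussian approximation for convolutions. *Theory Probab. Appl.* **22**: 236–247 (1977).
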